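# CONTAMINATED DISTRIBUTIONS IN STOCHASTIC PROGRAMMING WITH RECOURSE. AN ELEMENTARY PROOF OF STABILITY

Claude

*Autonomous unpublished manuscript*

A short proof is given of Dupačová's theorem on the stability and the Gâteaux differential of a locally optimal solution of a stochastic program under contamination of the distribution. As in that theorem, twice continuous differentiability and the linear independence, second order sufficient and strict complementarity conditions are assumed. The perturbed solution is found as a saddle point on a compact set and is controlled by a single inequality; no implicit function theorem or fixed point theorem is used. Under the strong second order sufficient condition, the same argument works without strict complementarity, so that the theory of strongly regular equations is not needed either.

*Key words:* Stochastic Programming, Contamination, Stability, Gâteaux Differential, Augmented Lagrangian, Saddle Point.

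&nbsp;

Let a decision $x$ bring a profit $c(x)$ and a loss $\varphi(x;z)$, where the random vector $z$ has distribution $F$. We deal with the program

$$\text{maximize}\quad f(x;F)=E_F\{c(x)-\varphi(x;z)\}\quad\text{over }\mathcal X, \tag{1}$$

$$\mathcal X=\{x\in\mathbb R^n:\ g_i(x)\ge0,\ 1\le i\le m,\ \ h_r(x)=0,\ 1\le r\le p\}.$$

If $F$ is replaced by its contamination $F_t=(1-t)F+tG$, $0\le t\le1$, the constraints do not change and the objective function becomes

$$f(x;F_t)=f(x;F)+t\Delta(x),\qquad \Delta(x)=f(x;G)-f(x;F). \tag{2}$$

One asks whether a local solution $x(F)$ of (1) continues to local solutions $x(F_t)$ of the contaminated programs, and how to compute the Gâteaux differential

$$dx(F;G-F)=\lim_{t\to0^+}\frac{x(F_t)-x(F)}{t}.$$

Dupačová answered both questions in [6, Theorem 1] under strict complementarity and in [6, Theorem 4] without it. Her first proof follows Robinson [12] and Fiacco [7] in applying the implicit function theorem to the Kuhn–Tucker equations. On this route, local optimality and the persistence of the second order condition require separate arguments. Her second proof relies on Robinson's theory of strong regularity [13] and on a differentiability theorem from [8]; see also Jittorntrum [10]. The recent survey [11] keeps this division into two cases, and a recent treatment of constrained influence functions [15] likewise linearizes a generalized equation. Closest in spirit to the present note is the work of Benko and Rockafellar [2]. They derive primal-dual stability for much more general problems from the hidden convexity described in [14], using strict graphical derivatives and an extension of Kummer's inverse function theorem.

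For the perturbation (2), Weierstrass' theorem and Taylor's formula are enough in both cases. The reason is that the term $t\Delta(x)$ does not involve the multipliers. When the saddle point inequalities for two values of $t$ are added, the multipliers cancel and a Lipschitz estimate remains.

The individual devices are known. The augmented Lagrangian is that of [9], and the property of quadratic forms which makes it concave is the Finsler–Debreu lemma [5]. For its local saddle points see [1, 14], and for Lipschitz estimates derived from quadratic growth see [3, Section 4.4]. Our contribution is to combine them into a complete elementary proof. None of the cited results is assumed below. We begin with a simple case of the minimax theorem, proved by a classical argument (cf. [4]).

**Lemma.** *Let $B\subset\mathbb R^n$ and $\Lambda\subset\mathbb R^s$ be nonempty, compact and convex. Let $A(x,\lambda)=\Phi(x)+\lambda^Ta(x)$, with $\Phi$ and $a$ continuous, be strictly concave in $x\in B$ for each $\lambda\in\Lambda$. Then $A$ has a saddle point $(x^*,\lambda^*)\in B\times\Lambda$:*

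$$A(x,\lambda^*)\le A(x^*,\lambda^*)\le A(x^*,\lambda),\qquad x\in B,\ \lambda\in\Lambda.$$

**Proof.** Let $\lambda^*$ minimize the continuous function $\theta(\lambda)=\max_{x\in B}A(x,\lambda)$ on $\Lambda$, and let $x^*$ be the unique maximizer of $A(\cdot,\lambda^*)$. Given $\lambda\in\Lambda$ and $0<\varepsilon\le1$, put $\lambda_\varepsilon=\lambda^*+\varepsilon(\lambda-\lambda^*)$ and let $x_\varepsilon$ maximize $A(\cdot,\lambda_\varepsilon)$. Then

$$A(x_\varepsilon,\lambda^*)\le\theta(\lambda^*)\le\theta(\lambda_\varepsilon)=A(x_\varepsilon,\lambda^*)+\varepsilon(\lambda-\lambda^*)^Ta(x_\varepsilon).$$

Hence $(\lambda-\lambda^*)^Ta(x_\varepsilon)\ge0$, and $A(x_\varepsilon,\lambda^*)\to\theta(\lambda^*)$ as $\varepsilon\to0$. By compactness and the uniqueness of $x^*$, we have $x_\varepsilon\to x^*$. Thus $(\lambda-\lambda^*)^Ta(x^*)\ge0$, which is the right-hand inequality. ∎

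For $w=[x,u,v]\in W=\mathbb R^n\times\mathbb R^m_+\times\mathbb R^p$ put

$$L(w;F)=f(x;F)+\sum_{i=1}^m u_ig_i(x)+\sum_{r=1}^p v_rh_r(x).$$

We call $w\in W$ a Kuhn–Tucker point for $F$ if $x\in\mathcal X$, $\nabla_xL(w;F)=0$ and $u_ig_i(x)=0$ for all $i$. Fix such a point $w(F)=[x(F),u(F),v(F)]$ and write

$$I(F)=\{i:g_i(x(F))=0\},\qquad C=\nabla^2_{xx}L(w(F);F),\qquad b=\nabla_xL(w(F);G).$$

Let $P$ be the matrix with columns $\nabla g_i(x(F))$, $i\in I(F)$, and $\nabla h_r(x(F))$, $1\le r\le p$. If there are no such columns, terms containing $P$ are omitted.

The next statement is [6, Theorem 1] with slightly stronger conclusions. The conditions imposed there on the constraints and on $c$, $\varphi$, $F$, $G$ are needed only through their consequence (i).

**Theorem 1.** *Let $w(F)$ be a Kuhn–Tucker point of (1) and assume:*

(i) *$f(\cdot;F)$, $f(\cdot;G)$ and all $g_i$, $h_r$ are twice continuously differentiable near $x(F)$.*

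(ii) *The columns of $P$ are linearly independent.*

(iii) *$u_i(F)>0$ for all $i\in I(F)$.*

(iv) *$y^TCy<0$ whenever $y\ne0$ and $P^Ty=0$.*

*Then:* (a) *For some $t_0>0$ and some neighbourhood $\mathcal O$ of $w(F)$ in $W$, each $F_t$ with $0\le t<t_0$ has exactly one Kuhn–Tucker point $w(t)=[x(t),u(t),v(t)]$ in $\mathcal O$. The function $w(t)$ is Lipschitz continuous and $w(0)=w(F)$. Linear independence (ii), strict complementarity (iii) and the second order sufficient condition (iv) hold for $F_t$ at $w(t)$, and $x(F_t):=x(t)$ is a strict local maximizer of $f(\cdot;F_t)$ on $\mathcal X$.*

(b) *If moreover $C$ is nonsingular, then so is $P^TC^{-1}P$, and*

$$dx(F;G-F)=-\big[I-C^{-1}P(P^TC^{-1}P)^{-1}P^T\big]C^{-1}\nabla_xL(w(F);G). \tag{3}$$

**Proof.** Write $\bar x=x(F)$. The functions $g_i$, $i\notin I(F)$, are positive near $\bar x$, so we set their multipliers to zero. Collect the remaining $g_i$ and all $h_r$ in a vector $a(x)$, their gradients in the columns of $P(x)$, and their multipliers in a vector $\lambda$. We identify $w$ with $(x,\lambda)$ and $w(F)$ with $(\bar x,\bar\lambda)$.

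*Step 1. Concavity.* The matrix $C-2\rho PP^T$ is negative definite for some $\rho>0$. Otherwise there would be unit vectors $y_k$ with $y_k^TCy_k\ge2k\|P^Ty_k\|^2$, $k=1,2,\dots$. A cluster point $y$ would satisfy $P^Ty=0$ and $y^TCy\ge0$, contrary to (iv). With this $\rho$ define

$$A_t(x,\lambda)=f(x;F_t)+\lambda^Ta(x)-\rho\|a(x)\|^2.$$

Wherever $a(x)=0$, we have

$$\nabla_xA_t=\nabla_xL(\cdot;F_t),\qquad \nabla^2_{xx}A_t=\nabla^2_{xx}L(\cdot;F_t)-2\rho P(x)P(x)^T. \tag{4}$$

By continuity, there are closed balls $B$, $\Lambda$ centred at $\bar x$, $\bar\lambda$ and numbers $\gamma,t_1>0$ such that

$$y^T\nabla^2_{xx}A_t(x,\lambda)y\le-2\gamma\|y\|^2,\qquad y\in\mathbb R^n,\ (x,\lambda)\in B\times\Lambda,\ 0\le t\le t_1. \tag{5}$$

Take the balls so small that, throughout $B\times\Lambda$,

$$P(x)\text{ has full column rank},\qquad g_i(x)>0\ \ (i\notin I(F)),\qquad \lambda_i>\rho|g_i(x)|\ \ (i\in I(F)). \tag{6}$$

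*Step 2. The basic inequality.* By the Lemma, $A_t$ has a saddle point $(x(t),\lambda(t))$ on $B\times\Lambda$ for each $t\le t_1$. For $t=0$ we may take $(\bar x,\bar\lambda)$, since $\nabla_xA_0(\bar x,\bar\lambda)=0$ and $a(\bar x)=0$. As $x(t)$ is a maximizer on the convex set $B$, the linear term of Taylor's formula for $A_t(\cdot,\lambda(t))$ at $x(t)$ is nonpositive on $B$. So (5) gives

$$A_t(x,\lambda(t))+\gamma\|x-x(t)\|^2\le A_t(x(t),\lambda(t))\le A_t(x(t),\lambda),\qquad (x,\lambda)\in B\times\Lambda. \tag{7}$$

Substitute $(x,\lambda)=(x(\tau),\lambda(\tau))$ and add the inequality with $t$ and $\tau$ interchanged. Since $A_t(x,\lambda)-A_\tau(x,\lambda)=(t-\tau)\Delta(x)$ for every $\lambda$, the result is

$$2\gamma\|x(t)-x(\tau)\|^2\le(t-\tau)\big[\Delta(x(t))-\Delta(x(\tau))\big]\le M|t-\tau|\,\|x(t)-x(\tau)\|, \tag{8}$$

where $M=\max_B\|\nabla\Delta\|$. Thus $x(t)$ is Lipschitz continuous, and it is interior to $B$ for small $t$. For these $t$ we have $\nabla_xA_t(x(t),\lambda(t))=0$, whence

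$$\lambda(t)=-\big[P(x)^TP(x)\big]^{-1}P(x)^T\nabla_xA_t(x,0)\quad\text{at }x=x(t). \tag{9}$$

The right-hand side is continuously differentiable in $(x,t)$, so $\lambda(t)$ is Lipschitz continuous too. Choose $t_0\in(0,t_1]$ so that $x(t)$ and $\lambda(t)$ are interior to their balls for $t<t_0$. For such $t$ the saddle point is unique, because (8) and (9) also apply to two saddle points with $\tau=t$.

*Step 3. Proof of* (a). The interior point $\lambda(t)$ minimizes the linear function $\lambda^Ta(x(t))$ on $\Lambda$, so

$$a(x(t))=0. \tag{10}$$

By (4) and (6), $w(t)=(x(t),\lambda(t))$ is a Kuhn–Tucker point for $F_t$. It satisfies (ii) and (iii) by (6), and (iv) by (4) and (5). For $x\in\mathcal X\cap B$, the last condition in (6) gives $f(x;F_t)\le A_t(x,\lambda(t))$, with equality at $x(t)$. Hence (7) yields strict local optimality:

$$f(x;F_t)+\gamma\|x-x(t)\|^2\le f(x(t);F_t),\qquad x\in\mathcal X\cap B. \tag{11}$$

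Finally, let $\mathcal O=\{w\in W:(x,\lambda)\in B\times\Lambda\}$. By (6), any Kuhn–Tucker point for $F_t$ in $\mathcal O$ has $u_i=0$ for $i\notin I(F)$ and $a(x)=0$. By (4) and (5) it is a saddle point of $A_t$, so it equals $w(t)$.

*Step 4. Proof of* (b). The quotients $(x(t)-\bar x,\lambda(t)-\bar\lambda)/t$ are bounded. Let $(y,\mu)$ be any of their cluster points as $t\to0^+$. We have

$$\nabla_xL(w(t);F)+t\nabla\Delta(x(t))=0,\qquad \nabla_xL(w(F);F)=0,$$

and the second equation shows that $\nabla\Delta(\bar x)=b$. Dividing the first equation and (10) by $t$ and passing to the limit, we obtain

$$Cy+P\mu+b=0, \tag{12}$$

$$P^Ty=0. \tag{13}$$

If $P^TC^{-1}P\nu=0$, then $\eta=C^{-1}P\nu$ satisfies $P^T\eta=0$ and $\eta^TC\eta=0$, so $\eta=0$ by (iv) and $\nu=0$ by (ii). Thus $P^TC^{-1}P$ is nonsingular. Now (12) gives $y=-C^{-1}(b+P\mu)$, and (13) then gives $\mu=-(P^TC^{-1}P)^{-1}P^TC^{-1}b$. The cluster point is therefore unique, the quotients converge to it, and $y$ is the vector (3). ∎

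**Remark 1.** Step 4 can be applied at any $t<t_0$ to the identities $\nabla_xA_t(x(t),\lambda(t))=0$ and (10). The roles of $C$, $P$, $b$ are then taken by the negative definite matrix $\nabla^2_{xx}A_t(x(t),\lambda(t))$, by $P(x(t))$ and by $\nabla\Delta(x(t))$, all continuous in $t$. Under (i)–(iv), the function $w(t)$ is therefore continuously differentiable, even if $C$ is singular.

**Remark 2.** By (11), $x(F)$ is isolated in the sense of being the only maximizer on $\mathcal X\cap B$. There are no other local maximizers near it either. For this last point we use the Kuhn–Tucker necessary conditions: a local maximizer $x$ with linearly independent active gradients has multipliers. For $x\in B$ these are $\lambda=-[P(x)^TP(x)]^{-1}P(x)^T\nabla_xf(x;F)$. They lie in $\Lambda$ when $x$ is close to $\bar x$, and then $x=\bar x$ by (a).

Apart from the choice of $t_0$, Step 2 used only the compactness and convexity of $\Lambda$. To dispense with strict complementarity, it is thus enough to build sign constraints into $\Lambda$. Put

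$$I^+=\{i\in I(F):u_i(F)>0\},\qquad I^0=I(F)\setminus I^+,$$

and obtain $a_+(x)$, $P_+(x)$, $P_+$ from $a(x)$, $P(x)$, $P$ by deleting the components or columns belonging to $I^0$. The following statement contains [6, Theorem 4].

**Theorem 2.** *Let $w(F)$ be a Kuhn–Tucker point of (1) satisfying* (i), (ii) *and the strong second order sufficient condition*

(iv′) *$y^TCy<0$ whenever $y\neq0$ and $P_+^Ty=0$.*

*Then:* (a) *Assertion* (a) *of Theorem 1 holds with* (ii), (iv′) *in place of* (ii)–(iv).

(b) *The differential $dx(F;G-F)$ exists and is the only maximizer of*

$$q(y)=\tfrac12y^TCy+b^Ty\quad\text{subject to}\quad P_+^Ty=0,\quad \nabla g_i(x(F))^Ty\ge0\ \ (i\in I^0). \tag{14}$$

*The right-hand derivatives at $0$ of $u_i(t)$, $i\in I(F)$, and of $v(t)$ exist and form the unique multiplier vector of (14). The other $u_i(t)$ vanish.*

**Proof.** (a) In the definition of $A_t$, replace $\rho\|a(x)\|^2$ by $\rho\|a_+(x)\|^2$. Then (4) holds with $P_+(x)$ wherever $a_+(x)=0$. Step 1, with (iv′) and $P_+$ in its first paragraph, gives (5) and (6), the last condition in (6) now being required only for $i\in I^+$. Let $\Lambda$ be the part of the ball around $\bar\lambda$ where $\lambda_i\ge0$ for all $i\in I^0$. Step 2 is unchanged.

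For $t<t_0$, the point $\lambda(t)$ is interior to the ball and minimizes $\lambda^Ta(x(t))$ on $\Lambda$. Instead of (10) we therefore get

$$a_+(x(t))=0;\qquad g_i(x(t))\ge0,\quad\lambda_i(t)\ge0,\quad\lambda_i(t)g_i(x(t))=0\quad(i\in I^0). \tag{15}$$

So $w(t)$ is again a Kuhn–Tucker point. It satisfies (ii) by (6). It satisfies (iv′) by (4) and (5), since the multipliers indexed by $I^+$ stay positive. Inequality (11) follows as before, because the terms $\lambda_i(t)g_i(x)$, $i\in I^0$, are nonnegative on $\mathcal X$ and vanish at $x(t)$. Any Kuhn–Tucker point for $F_t$ in $\mathcal O$ satisfies the relations (15), hence is a saddle point of $A_t$ and equals $w(t)$.

(b) Any cluster point $(y,\mu)$ of the difference quotients satisfies (12), as in Step 4. For $i\in I^0$ we have $g_i(\bar x)=\bar\lambda_i=0$. Dividing the first three relations in (15) by $t$ and the last by $t^2$, we find

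$$P_+^Ty=0;\qquad\nabla g_i(\bar x)^Ty\ge0,\quad\mu_i\ge0,\quad\mu_i\nabla g_i(\bar x)^Ty=0\quad(i\in I^0).$$

Together with (12), these are the Kuhn–Tucker conditions of (14), and they imply $\mu^TP^Ty=0$. If $y'\ne y$ is feasible in (14), then $\mu^TP^Ty'\ge0$ and $P_+^T(y'-y)=0$. By (12) and (iv′),

$$q(y')-q(y)=-\mu^TP^Ty'+\tfrac12(y'-y)^TC(y'-y)<0.$$

Thus $y$ is the only maximizer in (14), and $\mu$ is determined by (12) and (ii). The bounded quotients have a single cluster point and so converge to it. ∎

The cancellation leading to (8) depends on the fact that contamination leaves the constraints unchanged. The theorems of [7, 10, 12, 13] allow the constraints to be perturbed as well. That generality is not required in [6] and is not claimed here.

## References

[1] K.J. Arrow, F.J. Gould and S.M. Howe, "A general saddle point result for constrained optimization", *Mathematical Programming* 5 (1973) 225–234.

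[2] M. Benko and R.T. Rockafellar, "Primal-dual stability in local optimality", arXiv:2401.00601 (2024).

[3] J.F. Bonnans and A. Shapiro, *Perturbation analysis of optimization problems* (Springer-Verlag, New York, 2000).

[4] J.M. Danskin, *The theory of max-min* (Springer-Verlag, Berlin, 1967).

[5] G. Debreu, "Definite and semidefinite quadratic forms", *Econometrica* 20 (1952) 295–300.

[6] J. Dupačová, "Stability in stochastic programming with recourse. Contaminated distributions", *Mathematical Programming Study* 27 (1986) 133–144.

[7] A.V. Fiacco, "Sensitivity analysis for nonlinear programming using penalty methods", *Mathematical Programming* 10 (1976) 287–311.

[8] H. Gfrerer, J. Guddat and Hj. Wacker, "A globally convergent algorithm based on imbedding and parametric optimization", *Computing* 30 (1983) 225–252.

[9] M.R. Hestenes, "Multiplier and gradient methods", *Journal of Optimization Theory and Applications* 4 (1969) 303–320.

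[10] K. Jittorntrum, "Solution point differentiability without strict complementarity in nonlinear programming", *Mathematical Programming Study* 21 (1984) 127–138.

[11] F. Pacaud, "Sensitivity analysis for parametric nonlinear programming: A tutorial", arXiv:2504.15851 (2025).

[12] S.M. Robinson, "Perturbed Kuhn–Tucker points and rates of convergence for a class of nonlinear programming algorithms", *Mathematical Programming* 7 (1974) 1–16.

[13] S.M. Robinson, "Strongly regular generalized equations", *Mathematics of Operations Research* 5 (1980) 43–62.

[14] R.T. Rockafellar, "Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality", *Mathematical Programming* 198 (2023) 159–194.

[15] X. Wang, R.T. Rockafellar and X. Ban, "Constraint-aware influence estimation in deep constrained learning", arXiv:2607.23388 (2026).
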